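# Certified DQBF Solving with Refuters and Partial Arbiters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reichl, Slivovsky, and Szeider gave two decision procedures for dependency quantified Boolean formulas (DQBFs) based on definition extraction and arbiter variables. For false formulas, they showed that a run implies the existence of a ∀Exp+Res refutation, with no bound on its size. We certify false answers by *refuters*, circuits that query candidate Skolem functions and output a counterexample. A refuter can be validated by one SAT call. Every run of either procedure that answers false yields a refuter of size polynomial in the run, although all ∀Exp+Res refutations may be exponentially longer.

We then give two decision procedures that certify both answers. The first is randomized and keeps the original definition phase, which may be exponential. If that phase creates $N$ arbiters and there are $n$ universal variables, the remaining search takes $O(N+\log n)$ iterations in expectation, instead of up to $2^N$. On a false formula, the expected time of this search with a SAT oracle is polynomial in the output of the definition phase and the size of the *smallest* refuter. The dependence on the definition phase cannot be dropped unless the polynomial hierarchy collapses. The second procedure uses arbiters for partial assignments. On an explicit family, each of its runs takes $O(n)$ iterations, whereas every run of the earlier procedures needs $2^n$ arbiters.

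## 1 Introduction

SAT solvers are routinely used as subroutines for problems that lie beyond NP. Quantified Boolean formulas (QBFs) provide a common language for many such problems. Dependency QBFs (DQBFs) also let the user specify which universal variables each Skolem function may read. As solvers for these logics grow more complex, it becomes important that their answers can be checked. A true DQBF is certified by circuits for its Skolem functions. A false DQBF, unlike a false QBF, need not have a corresponding family of Herbrand functions [3].

Existing decision procedures rely on instantiation [17], quantifier elimination [18], or clausal abstraction [25]. Reichl, Slivovsky, and Szeider [24] proposed to construct Skolem functions directly. They extract propositional definitions and add *arbiter variables* for function values that remain open. They give a two-phase procedure, which we call BASIC, and a counterexample-guided procedure, which we call CEGIS and which underlies the solver Pedant [23]. Their main theorem is that these are decision procedures, and that the clauses they learn on arbiters are subsumed by clauses derivable in ∀Exp+Res.

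That theorem bounds neither the size of the derivations nor the cost of unlucky counterexamples, which were an obstacle in the experiments of [24]. It also requires arbiters for complete assignments of dependency sets, and partial assignments were left for future work. In this paper, we address these three points. Running times are relative to a SAT oracle.

- **Certificates.** Every run of BASIC or CEGIS that answers false yields a refuter of polynomial size (Corollary 1). No such bound holds for ∀Exp+Res (Proposition 2).
- **Independence from counterexamples.** We replace the second phase of BASIC by a randomized search. On a false formula, its expected time is polynomial in the output of the first phase and the size of the smallest refuter, whichever assignments the SAT solver returns (Theorem 2). Up to the cost of the first phase, it thus competes with the luckiest run of either earlier procedure and with the shortest ∀Exp+Res or IR-calc refutation. It can be exponentially faster than every run of the earlier procedures (Proposition 3). If a bound on certificate size is promised, the truth value can be found without the first phase (Theorem 3). Without a promise, such a guarantee would collapse the polynomial hierarchy (Proposition 5).
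- **Partial arbiters.** We give a counterexample-guided decision procedure with arbiters for partial assignments that certifies both answers (Theorem 4). On an explicit family, its worst run is exponentially shorter than the best run of BASIC or CEGIS. The lower bound holds even if arbitrary circuits may be learned in place of clauses (Theorem 5).

Section 2 fixes notation. Section 3 introduces refuters and the two algorithms, and Section 4 proves the separations and limits. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminaries

**Propositional Logic.** We write $[X]$ for the set of assignments of $X$, and identify assignments with terms. The size of a circuit is the length of its binary encoding. We assume that encodings can be padded and that ill-formed strings denote constant circuits.

A SAT call costs the time needed to write it down, and may return any satisfying assignment. We use the following result of Bellare, Goldreich, and Petrank [5]: given a satisfiable circuit, one can draw an exactly uniform satisfying assignment in expected polynomial time with a SAT oracle.

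**Dependency Quantified Boolean Formulas.** A DQBF $\Phi$ consists of a set $U$ of $n\ge2$ universal variables, a set $E$ of $m$ existential variables with dependency sets $D(e)\subseteq U$, and a CNF matrix $\varphi$. A *candidate* $F$ is a family of functions $f_e\colon[D(e)]\to\{0,1\}$. For $\sigma\in[U]$, let $F\langle\sigma\rangle$ be the extension of $\sigma$ by the values $f_e(\sigma|_{D(e)})$. We call $\sigma$ a *counterexample* to $F$ if $F\langle\sigma\rangle$ falsifies $\varphi$. A *model* is a candidate without counterexamples, and $\Phi$ is true if it has a model.

**Arbiter Variables.** For $e\in E$ and a partial assignment $\alpha$ of $D(e)$, the *annotated variable* $e^\alpha$ has dependency set $D(e^\alpha)=D(e)\setminus\operatorname{dom}(\alpha)$. We identify $e^\emptyset$ with $e$. If $\alpha\neq\emptyset$, then $e^\alpha$ is an *arbiter*, and it is *complete* if its dependency set is empty. A variable $e$ with $D(e)=\emptyset$ serves as its own complete arbiter.

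For $x=e^\alpha$ and a partial assignment $\beta$ of $U$, put $x[\beta]=e^{\alpha\cup\beta|_{D(x)}}$. For a nonempty partial assignment $\gamma$ of $D(x)$, the *arbiter clauses* of $(x,\gamma)$ are the two clauses expressing
$$\gamma\to(x\leftrightarrow x[\gamma]).$$

We extend $F\langle\sigma\rangle$ to annotated variables by giving $e^\alpha$ the value $f_e(\alpha\cup\sigma|_{D(e^\alpha)})$. This assignment satisfies all arbiter clauses. Put $D(u)=\{u\}$ for $u\in U$, and let $D(C)$ be the union of the dependency sets of the variables of a clause or circuit $C$. The value of $C$ under $F\langle\sigma\rangle$ depends only on $\sigma|_{D(C)}$.

**∀Exp+Res and IR-calc.** Suppose that $\beta$ satisfies no literal of a clause $C$. The *instance* $C[\beta]$ is obtained by deleting the universal literals falsified by $\beta$ and replacing each annotated variable $x$ by $x[\beta]$.

The system ∀Exp+Res applies resolution to instances of matrix clauses under total assignments. In IR-calc, each matrix clause is instantiated with the assignment falsifying its universal literals, and derived clauses may be resolved or instantiated further [6].

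**The Procedures BASIC and CEGIS.** We refer to Algorithms 1 and 2 of [24], without preprocessing. The first phase of BASIC returns a set $A$ of complete arbiters, their arbiter clauses $\varphi_A$, and circuits $\psi_e$ over $D(e)\cup A$, called *definitions*, such that
$$\varphi\land\varphi_A\models e\leftrightarrow\psi_e\qquad\text{for all }e\in E.\tag{1}$$
Each iteration of the second phase tests an assignment $\tau\in[A]$. If it finds a counterexample $\sigma$, it learns a *blocking clause* over $A$ that is entailed by $\varphi\land\varphi_A\land\sigma$.

CEGIS maintains $\psi=\varphi\land\varphi_A\land\varphi_F$, where $\varphi_F$ is a set of *forcing clauses*. Each iteration extracts any new definitions over $D(e)\cup A$ from $\psi$. It then looks for an assignment that falsifies $\varphi$ and satisfies $\varphi_A$, $\varphi_F$, the definitions, and the current $\tau$. If there is none, a consistency check either accepts or supplies a universal assignment. With $\sigma$ the universal assignment found, the iteration does one of the following.

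- It adds at most $m$ forcing clauses. Each has the form $\neg\rho|_{D(e)\cup A}\lor\ell$, where $\ell$ is a literal on $e$, $\rho\subseteq\sigma\cup\tau$, and $\psi\land\rho\models\ell$. This happens when the chosen unsatisfiable core contains $\neg\ell$, and $\psi\land\sigma\land\tau$ is satisfiable and entails $\ell$. As in the definition of forcing clauses in [24], $\rho$ may be partial.
- It creates complete arbiters $e[\sigma]$ for some variables $e$, and learns a blocking clause entailed by $\psi\land\sigma$.

Both procedures answer false when their blocking clauses become unsatisfiable.

## 3 Solving DQBF with Certificates for Both Answers

We first describe the certificates for false formulas. We then present a two-phase algorithm and a counterexample-guided algorithm. The DQBF $\Phi$ is fixed throughout the section.

### 3.1 Refuters

A *query circuit* has no inputs and one output for each universal variable. Besides constants and Boolean gates, it may contain *$e$-gates* for $e\in E$, each with $|D(e)|$ inputs. Given a candidate $F$, we evaluate every $e$-gate by $f_e$, and write $R(F)\in[U]$ for the output of the circuit $R$.

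**Definition 1.** A query circuit $R$ is a *refuter* for $\Phi$ if $R(F)$ is a counterexample to $F$ for every candidate $F$. We write $r(\Phi)$ for the minimum size of a refuter.

**Proposition 1.** *A DQBF is false if and only if it has a refuter. Whether a given query circuit is a refuter can be decided by one SAT call of polynomial size.*

*Proof.* A refuter rules out every candidate. Conversely, if $\Phi$ is false, a circuit can query all function values and output the first counterexample.

To check $R$, append an $e$-gate for each $e\in E$ that reads the outputs in $D(e)$. Encode the Boolean gates as usual. Treat the outputs of the $e$-gates as free variables, subject to the constraints that two $e$-gates with equal inputs have equal outputs [1]. Finally, assert $\varphi$ on the outputs of $R$ and the appended gates.

A candidate on which $R$ fails gives a satisfying assignment of this formula. A satisfying assignment gives consistent partial function tables, and $R$ fails on any candidate that extends them. ∎

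The next definition captures the inferences made by the procedures we compare.

**Definition 2.** A *derivation* from $\Phi$ consists of a set $\Lambda$ of arbiter clauses and a sequence of steps $(C_1,\beta_1),\dots,(C_k,\beta_k)$. Each $C_i$ is a circuit over universal and annotated variables, $\beta_i$ is a partial assignment of $U\setminus D(C_i)$, and
$$\varphi\land\Lambda\land C_1\land\dots\land C_{i-1}\land\beta_i\models C_i.\tag{2}$$
It is a *derivation of $\bot$* if $C_k=\bot$.

**Lemma 1.** *Suppose a clause $C$ is entailed by $\varphi$, $\Lambda$, and the circuits derived so far, and $\beta$ satisfies no literal of $C$. Then $(C[\beta],\beta)$ is a valid step, provided $\Lambda$ contains the arbiter clauses of $(x,\beta|_{D(x)})$ for each annotated variable $x$ of $C$ with $x[\beta]\neq x$.*

*Proof.* By construction, $D(C[\beta])$ is disjoint from $\operatorname{dom}(\beta)$. Under $\Lambda\land\beta$, the deleted literals are false and each $x$ equals $x[\beta]$. ∎

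**Theorem 1.** *A derivation of $\bot$ can be converted in polynomial time into a refuter with $O\big(n\sum_i(|C_i|+1)\big)$ wires.*

*Proof.* The refuter maintains an assignment $\sigma\in[U]$, initially all zero. For $i=k,\dots,1$, it evaluates $C_i$ under $F\langle\sigma\rangle$. If $C_i$ is false, it overwrites $\sigma$ with $\beta_i$ on $\operatorname{dom}(\beta_i)$. At the end it outputs $\sigma$. Stage $i$ needs a copy of $C_i$, one query gate for each of its annotated variables, and at most $n$ multiplexers. This gives the size bound.

We claim that before stage $i$, one of $\varphi,C_1,\dots,C_i$ is false under $F\langle\sigma\rangle$. This holds for $i=k$. If $C_i$ is true in stage $i$, then $\sigma$ is unchanged and one of $\varphi,C_1,\dots,C_{i-1}$ is false.

If $C_i$ is false, it remains false after the update, because $\beta_i$ assigns no variable of $D(C_i)$. The new assignment $F\langle\sigma\rangle$ satisfies $\Lambda\land\beta_i$. By (2), it falsifies one of $\varphi,C_1,\dots,C_{i-1}$. After stage 1, the matrix is therefore false. ∎

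The construction does not use proofs of the entailments (2), so the SAT solver need not log any.

**Corollary 1.** *A refuter can be computed in polynomial time from $\Phi$ and any of the following:*

1. *the forcing and blocking clauses of a run of BASIC or CEGIS that answers false, together with its counterexamples;*
2. *a ∀Exp+Res or IR-calc refutation.*

*For CEGIS, its size is polynomial in $|\Phi|$ and the number of iterations.*

*Proof.* In the first case, let $\Lambda$ be the final set $\varphi_A$. A forcing clause $C$ for $e$ found at $\sigma$ gives the step $(C,\sigma|_{U\setminus D(e)})$. This is valid because complete arbiters have empty dependency sets, so $D(C)\subseteq D(e)$. A blocking clause $C$ found at $\sigma$ gives the step $(C,\sigma)$. The last step is $(\bot,\emptyset)$. In $T$ iterations, CEGIS produces $O(mT)$ clauses, each with at most $n+mT+1$ literals.

In the second case, axioms and instantiations are steps by Lemma 1, and a resolvent $C$ gives the step $(C,\emptyset)$. In both cases we apply Theorem 1. ∎

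### 3.2 A Randomized Two-Phase Algorithm

We keep the first phase of BASIC. Let $N=|A|$, and let $d$ be the total size of $\Phi$, $A$, and the definitions. Every $\tau\in[A]$ determines a candidate $F_\tau$ with functions $\psi_e(\tau,\cdot)$.

Where BASIC learns from a single counterexample, Algorithm 1 learns a circuit $h\colon[A]\to[U]$ that produces counterexamples. We say that $h$ *hits* $\tau$ if $h(\tau)$ is a counterexample to $F_\tau$. The algorithm samples assignments that have not yet been hit and asks for one small circuit that hits them all. This sampling scheme and its halving analysis are adapted from Cai [13]; see also [12,16].

```
Algorithm 1. Two-phase solving with counterexample circuits

 1  compute A and definitions satisfying (1), as in BASIC
 2  H ← empty list;  t ← 1
 3  loop
 4      S ← { τ ∈ [A] : no circuit in H hits τ }
 5      if S = ∅ then return FALSE
 6      draw t+1 independent uniform samples from S
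 7      if F_τ is a model for some sample τ then return TRUE
 8      if some circuit h of size t hits all samples
 9          then append any such h to H
10          else t ← 2t
```

The set $S$ is represented by a circuit. Lines 5, 7, and 8 are SAT calls, and line 6 uses [5].

**Lemma 2.** *Let $F$ be any candidate, and let $\tau$ consist of the values that $F$ gives to $A$. Every counterexample to $F_\tau$ is a counterexample to $F$.*

*Proof.* If $F\langle\sigma\rangle$ satisfies $\varphi$, then it satisfies $\varphi\land\varphi_A$. By (1), $F$ and $F_\tau$ give the same values to $E$ at $\sigma$. Hence $\sigma$ is not a counterexample to $F_\tau$. ∎

Let $t^*\ge1$ be the least size of a circuit that hits every $\tau$ for which $F_\tau$ is not a model. A lookup table shows that $\log t^*=O(N+\log n)$.

**Lemma 3.** *The expected number of iterations of Algorithm 1 is at most $2(N+\lceil\log_2t^*\rceil+2)$. The expected time of its loop is polynomial in $d$ and $t^*$. Both bounds hold however $h$ is chosen in line 9.*

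*Proof.* Line 10 is reached only if $t<t^*$. It is therefore executed at most $\lceil\log_2t^*\rceil$ times, and $t<2t^*$ throughout.

Fix the history before an iteration with $S\ne\emptyset$. Call a circuit *weak* if it hits at most half of $S$. There are at most $2^t$ circuits of size $t$. The probability that some weak circuit of size $t$ hits all samples is thus at most
$$2^t\cdot2^{-(t+1)}=\tfrac12.$$

Call an iteration *good* if it ends the run, doubles $t$, or removes more than half of $S$. Conditioned on any history, an iteration is good with probability at least $1/2$. Initially $|S|=2^N$, so a run has at most $K=N+\lceil\log_2t^*\rceil+2$ good iterations.

The number of iterations is consequently dominated by the number of fair coin tosses needed to obtain $K$ heads. This number has expectation $2K$, and its $c$-th moment is $O(K^c)$ for every fixed $c$. Conditioned on being reached, iteration $j$ takes expected time polynomial in $d$, $t^*$, and $j$. Summing over $j$ gives the time bound. ∎

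**Theorem 2.** *Algorithm 1 is a zero-error randomized decision procedure for DQBF that yields a model or a refuter. Its second phase takes $O(N+\log n)$ iterations in expectation. If $\Phi$ is false, the expected time of that phase, including the construction of the refuter, is polynomial in $d$ and $r(\Phi)$.*

*Proof.* An answer TRUE comes with the model checked in line 7.

Suppose the answer is FALSE. Then every $\tau\in[A]$ is hit by a member of $H$. Consider the query circuit that obtains the values $\tau$ of $A$ by $N$ queries, finds the first $h\in H$ that hits $\tau$, and outputs $h(\tau)$. It is a refuter by Lemma 2, and it can be built in time polynomial in $d$ and the total size of $H$.

Lemma 3 gives termination with probability one and the bound on iterations. Finally, let $R$ be a refuter of size $r(\Phi)$. Replace each $e$-gate of $R$ by a copy of $\psi_e$, treating $A$ as inputs. The resulting circuit computes $\tau\mapsto R(F_\tau)$, so it hits every $\tau$. Hence $t^*$ is polynomial in $d$ and $r(\Phi)$, and Lemma 3 gives the time bound. ∎

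On true formulas $t^*$ may be exponential in $N$, so few iterations need not mean little time. For false formulas, Corollary 1 gives the following comparison.

**Corollary 2.** *Let $\Phi$ be false. The expected time of the second phase of Algorithm 1 is polynomial in $d$ and the least of the following: the length of a shortest run of BASIC, the length of a shortest run of CEGIS, and the size of a smallest ∀Exp+Res or IR-calc refutation.*

The first phase can be omitted if we know a bound on certificate size and ask only for the truth value.

**Theorem 3.** *Suppose we are given $\Phi$ and a number $s$, with the promise that $\Phi$ has a model given by circuits of total size at most $s$, or a refuter of size at most $s$. Then its truth value can be determined without error in expected time polynomial in $|\Phi|$ and $s$, using a SAT oracle.*

*Proof.* Let $\tau$ range over $\{0,1\}^s$, and let $F_\tau$ be the candidate encoded by $\tau$. Universal circuits of polynomial size evaluate its functions. By the substitution in the proof of Theorem 2, there is a fixed polynomial $p$ such that any refuter of size at most $s$ yields a circuit of size $t=p(|\Phi|,s)$ that hits every $\tau$.

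Run the loop of Algorithm 1 with this $t$, and answer TRUE if line 10 is reached. The proof of Lemma 3 gives the time bound. If there is a model of size at most $s$, its encoding is never hit. Then $S$ stays nonempty and the answer is TRUE. If there is a refuter of size at most $s$, line 7 never succeeds and line 8 always succeeds, so the answer is FALSE. ∎

In particular, suppose that on each formula of some class, *some* run of CEGIS returns a model or answers false within a fixed polynomial time bound. Then all formulas of that class can be evaluated in zero-error expected polynomial time with a SAT oracle.

### 3.3 Combining Partial Arbiters with CEGIS

The first phase of Algorithm 1 may need exponentially many complete arbiters. Our second algorithm creates an arbiter only when a conflict involves incomparable dependency sets, and then fixes only the universal variables responsible for the mismatch.

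Order the annotated variables by the size of their dependency sets. Break ties by the position of the underlying variable in the prefix, and then lexicographically by annotation. Denote this order by $\prec$, and put
$$I(x)=D(x)\cup\{x'\prec x : D(x')\subseteq D(x)\}.$$
A *rule with head $x$* is a clause with exactly one literal on $x$ and all other variables in $I(x)$. In particular, the arbiter clauses of $(x,\gamma)$ are rules with head $x$.

The algorithm maintains a set $V\supseteq E$ of annotated variables and a list $\Gamma$ of rules over $U\cup V$. Each $x\in V$ has a *fallback circuit* $g_x$ over $I(x)\cap(U\cup V)$. This can be a definition extracted from $\varphi\land\Gamma$ if there is one, and a default value or a guess otherwise. Our results hold for every choice of fallback circuits.

An assignment $\sigma\in[U]$ is extended to an assignment $\mu_\sigma$ by processing $V$ in increasing order. If some rule with head $x$ has all its other literals false, the oldest such rule is the *reason* for $x$, and $x$ is set to satisfy it. Otherwise $x$ takes the value of $g_x$.

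By induction, $\mu_\sigma(x)$ depends only on $\sigma|_{D(x)}$. It is computed by a circuit of size polynomial in $\Gamma$ and the fallback circuits. Lines 4 and 5 of Algorithm 2 therefore amount to one SAT call, and line 9 needs at most $|B|$ calls.

```
Algorithm 2. Counterexample-guided solving with partial arbiters

 1  V ← E;  Γ ← empty list
 2  loop
 3      choose fallback circuits g_x for x ∈ V
 4      if μ_σ satisfies φ ∧ Γ for all σ then return TRUE
 5      pick σ such that μ_σ falsifies φ ∧ Γ
 6      if μ_σ falsifies a rule, take one with least head x, and
 7          B ← its resolvent on x with the reason for x
 8      else B ← a clause of φ falsified by μ_σ
 9      C ← an inclusion-minimal subclause of B with φ ∧ Γ ⊨ C
10      if C has no annotated variable then return FALSE
11      w ← largest annotated variable of C
12      β ← restriction of σ to U \ D(w)
13      for each annotated variable x of C with D(x) ⊈ D(w)
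14          add x[β] to V
15          add the arbiter clauses of (x, β|D(x)) to Γ
16      add C[β] to Γ
```

**Lemma 4.** *The clause $B$ is well defined, entailed by $\varphi\land\Gamma$, and false under $\mu_\sigma$. Moreover, $\mu_\sigma$ satisfies every rule whose head occurs in $B$.*

*Proof.* In line 8 all rules are satisfied, and the claims are immediate. In line 7, the falsified rule has all its literals false, so its head $x$ has a reason. That reason contains the opposite literal on $x$, and its other literals are false. The resolvent is therefore entailed and false under $\mu_\sigma$. Its annotated variables precede $x$, so the last claim follows from the choice of $x$. ∎

**Lemma 5.** *Every iteration that does not return adds only rules to $\Gamma$, and at least one of them is new.*

*Proof.* We have $w[\beta]=w$. Let $x\ne w$ be an annotated variable of $C$. Either $D(x)\subseteq D(w)$ and $x[\beta]=x$, or $D(x[\beta])=D(x)\cap D(w)$ is a proper subset of $D(x)$ and $x[\beta]\prec x$. In both cases $x[\beta]\in I(w)$. The universal variables of $C[\beta]$ lie in $D(w)$. Thus $C[\beta]$ is a rule with head $w$.

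Suppose all clauses added in lines 15 and 16 were already in $\Gamma$. Their heads occur in $C$, so $\mu_\sigma$ satisfies them by Lemma 4. Since $\beta\subseteq\sigma$, the arbiter clauses give $\mu_\sigma(x[\beta])=\mu_\sigma(x)$ for all annotated variables $x$ of $C$. As $\mu_\sigma$ falsifies $C$, it also falsifies $C[\beta]$, a contradiction. ∎

**Theorem 4.** *Algorithm 2 is a decision procedure for DQBF. A model or a refuter can be constructed in time polynomial in the length of the run.*

*Proof.* There are finitely many annotated variables and hence finitely many rules. By Lemma 5, every run terminates.

If the answer is TRUE, the circuits computing $\mu_\sigma(e)$ for $e\in E$ form a model.

Suppose the answer is FALSE, and let $\Lambda$ consist of all clauses added in line 15. By Lemma 1, the pairs $(C[\beta],\beta)$ from line 16 form a derivation. In the last iteration, $C$ is entailed and is falsified by $\sigma$ alone, so we can append $(\bot,\sigma)$. Theorem 1 yields a refuter. ∎

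## 4 Separations and Limits

We now compare the certificates and procedures on explicit families. In this section $n\ge2$ is a parameter, and $X=\{u_1,\dots,u_n\}$ is a set of universal variables.

### 4.1 Size of Certificates

We use the formulas of Kleine Büning, Karpinski, and Flögel [20]. The formula $K_n$ has universal variables $X$. For $1\le i\le n$ and $c\in\{0,1\}$, it has existential variables $p_{i,c}$ depending on $\{u_1,\dots,u_{i-1}\}$, and $q_i$ depending on $X$. Put
$$L_i=\neg p_{i,0}\lor\neg p_{i,1}\quad(i\le n),\qquad L_{n+1}=\neg q_1\lor\dots\lor\neg q_n.$$
The matrix consists of $L_1$ and the clauses
$$P_{i,c}=p_{i,c}\lor(u_i\ne c)\lor L_{i+1},\qquad u_i\lor q_i,\qquad\neg u_i\lor q_i,$$
where $(u_i\neq c)$ denotes the corresponding literal. In a model, all $q_i$ would be constantly 1. By downward induction, so would all $p_{i,c}$, contradicting $L_1$. Hence $K_n$ is false.

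**Lemma 6.** *For every $\xi\in[X]$ there is a candidate $G_\xi$ that satisfies every clause of $K_n$ at every assignment, except for one clause $P_{n,c}$ at $\xi$.*

*Proof.* Set all $q_i$ to 1. Let $p_{i,c}$ be 0 exactly when $(u_1,\dots,u_{i-1},c)$ is a prefix of $\xi$. For $i\le n$, the clause $L_i$ then holds exactly when $(u_1,\dots,u_{i-1})$ is a prefix of $\xi$. In particular, $L_1$ holds. If the first two literals of $P_{i,c}$ are false, then $(u_1,\dots,u_i)$ is a prefix of $\xi$. So $L_{i+1}$ holds, unless $i=n$ and the assignment is $\xi$. ∎

**Proposition 2.** *CEGIS has a run on $K_n$ with $2n$ iterations. Every ∀Exp+Res refutation of $K_n$ has at least $2^n$ axioms.*

*Proof.* For each $\xi$, a refutation contains an axiom that is false under $G_\xi$. By Lemma 6, this axiom is an instance $P_{n,c}[\xi]$. It contains $\neg q_1^\xi$, so these axioms are distinct.

The short run creates no arbiters. It learns the unit forcing clauses $p_{n,0},p_{n,1},p_{n-1,0},\dots,p_{1,0}$, one per iteration. Suppose $p_{i,c}$ is next, and let $\psi$ be the matrix together with the earlier units. No unit with first index 1 has been learned yet. Hence every $\sigma\in[X]$ extends to a satisfying assignment of $\psi$: set $p_{1,1-\sigma(u_1)}$ to 0 and all other existential variables to 1.

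Take such an assignment with $u_i=1-c$ and set $p_{i,c}$ to 0. It still satisfies $\psi$, and hence all extracted definitions. Now flip $u_i$. The result falsifies $P_{i,c}$ and satisfies the learned units. It also satisfies the definitions. Those of variables independent of $u_i$ are unaffected. All other existential variables are entailed to be 1 by $\psi$, and their definitions are constantly 1 because every $\sigma$ extends to a satisfying assignment.

For this counterexample, $\{u_i=c,\neg p_{i,c}\}$ is a core. The formula $\psi$ is satisfiable under its universal part, and $\psi\land(u_i=c)\models p_{i,c}$. Since $u_i\notin D(p_{i,c})$, the resulting forcing clause is the unit $p_{i,c}$.

In iteration $2n$, the variable $p_{1,1}$ is defined as 0 and all other existential variables as 1. These values with $u_1=1$ give a counterexample with core $\{u_1\}$. The empty blocking clause is learned, and the run ends. ∎

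### 4.2 The Second Phase

We use a variant of the equality formulas of [7]. The false formula $\mathit{EQ}_n$ has universal variables $X$, existential variables $x_1(\emptyset),\dots,x_n(\emptyset),y_1(X),\dots,y_n(X)$, and a matrix expressing
$$\bigwedge_i\big(y_i\leftrightarrow x_i\oplus u_i\big)\land(y_1\lor\dots\lor y_n).$$

**Proposition 3.** *Every run of BASIC or CEGIS on $\mathit{EQ}_n$ takes at least $2^n$ iterations. If the first phase returns definitions of polynomial size, such as $x_i\oplus u_i$ for $y_i$, then Algorithm 1 takes expected polynomial time.*

*Proof.* The first phase gives $A=\{x_1,\dots,x_n\}$. The circuit that queries each $x_i$ and outputs it as $u_i$ is a refuter. The upper bound follows from Theorem 2.

For the lower bound, suppose that some $\xi\in[X]$ is not the universal assignment of any iteration. Let $F$ be the candidate with $x_i=\xi(u_i)$ and $y_i=x_i\oplus u_i$. It satisfies the matrix at every $\sigma\ne\xi$. We show by induction that it also satisfies each line of the derivation from Corollary 1 at every $\sigma\neq\xi$.

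For steps with $\beta=\emptyset$, which include forcing clauses for the $y_i$, this follows from (2). In every other step, $D(C)=\emptyset$ and $\beta$ is the universal assignment of an iteration. By (2), $C$ holds at $\beta\neq\xi$, and so it holds everywhere. Since the last line is $\bot$, we have a contradiction. ∎

### 4.3 Partial versus Complete Arbiters

We obtain $\Psi_n$ from $K_n$ by adding universal variables $a,b$ and appending the existential variables $z(X)$, $x(X\cup\{a\})$, and $y(X\cup\{b\})$, in this order. We replace the two clauses $P_{n,c}$ by $P_{n,c}\lor z$, and add the eight clauses expressing
$$z\to\big(x\oplus y=a\land b\big).\tag{3}$$
Up to signs, the equation in (3) is the example showing that Q-resolution is incomplete for DQBF [3].

If a model set $z$ to 1 at some assignment of $X$, summing the equation modulo 2 over all four values of $(a,b)$ would give $0=1$. Thus $z$ must be constantly 0, and $\Psi_n$ is false because $K_n$ is.

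**Lemma 7.** *Consider any derivation of $\bot$ from $\Psi_n$. For every $\xi\in[X]$, it contains an arbiter $x^\alpha$ or $y^\alpha$ with $\alpha$ consistent with $\xi$.*

*Proof.* Suppose this fails for $\xi$. Extend $G_\xi$ to a candidate $F$ by setting $x=y=0$ and letting $z$ be 1 exactly at $\xi$. Define a set $M$ of assignments as follows.

- For $\sigma\not\supseteq\xi$, include $F\langle\sigma\rangle$.
- For $\sigma\supseteq\xi$, include both assignments obtained from $F\langle\sigma\rangle$ by resetting $x$ and $y$ so that $x\oplus y=a\land b$. All arbiters keep their values.

By Lemma 6 and the choice of $z$, all members of $M$ satisfy the matrix. They also satisfy $\Lambda$. Indeed, resetting $x$ and $y$ can affect only clauses that mention one of these two variables itself. In $\Lambda$, these are the arbiter clauses of pairs $(x,\alpha)$ or $(y,\alpha)$. They hold whenever $\sigma\supseteq\xi$, because $\alpha$ is inconsistent with $\xi$.

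Next, let $\mu\in M$ and let $v$ be a universal variable. There is a member of $M$ that flips $v$ and agrees with $\mu$ on all variables whose dependency sets omit $v$. For variables other than $x$ and $y$, agreement is automatic, since their values come from $F$. If $v\in X$, nothing is required of $x$ or $y$. If $v=a$, keep $y$ and adjust $x$ if necessary. If $v=b$, keep $x$ and adjust $y$.

We now show by induction that every line $C_i$ holds throughout $M$. Suppose $\mu\in M$ falsifies $C_i$. By flipping variables of $\operatorname{dom}(\beta_i)$ one at a time, we reach a member of $M$ that satisfies $\beta_i$ and agrees with $\mu$ on the variables of $C_i$. It satisfies the left side of (2) and falsifies $C_i$, a contradiction. Since $M$ is nonempty, no line is $\bot$. ∎

**Lemma 8.** *Every run of Algorithm 2 on $\Psi_n$ has $O(n)$ iterations and creates at most two arbiters.*

*Proof.* Write $x_0=x^{a=0}$ and $x_1=x^{a=1}$. The variables $p_{i,c}$ are ordered by $i$ and precede $z$, and we have $z\prec x_0\prec x_1\prec x\prec y$. Consider the following *blocks*, each of which is the *home* of some variables.

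| Block | Home of |
|---|---|
| $W_0=\{p_{1,0},p_{1,1}\}$ | $p_{1,0},p_{1,1}$ |
| $W_i=\{p_{i,0},p_{i,1},u_i,p_{i+1,0},p_{i+1,1}\}$, for $1\le i<n$ | $p_{i+1,0},p_{i+1,1}$ |
| $W_n=\{p_{n,0},p_{n,1},u_n,z\}$ | $z$ |
| $\{u_i,q_i\}$, for $1\le i\le n$ | $q_i$ |
| $W_*=\{z,a,b,x_0,x_1,x,y\}$ | $x_0,x_1,x,y$ |

We show by induction that $V\subseteq E\cup\{x_0,x_1\}$ and that the variables of every rule lie in the home of its head.

First, the clause $C$ in line 9 lies in a single block. A resolvent in line 7 lies in the home of its pivot. Every matrix clause lies in a block, except for $P_{n,c}\lor z$. The matrix entails each $q_j$, so a minimal entailed subclause of $P_{n,c}\lor z$ contains no literal $\neg q_j$ and lies in $W_n$.

Suppose $C$ lies in $W_*$. If $w=y$, then $\beta$ assigns only $a$. The only possible new arbiter is $x_0$ or $x_1$, and all added rules lie in $W_*$ and have head $x$ or $y$. If $w\in\{x,x_0,x_1\}$, no arbiter is created and the new rule lies in $W_*$. If $w=z$, then $\beta$ assigns $a$ and $b$, and the new rule is a unit clause on $z$.

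In every other block, the existential variables have nested dependency sets, so no arbiter is created. If that block is the home of $w$, we are done. Otherwise it is some $W_i$ with $i\ge1$, and $w=p_{i,c}$. Then $\beta$ assigns $u_i$, and the new rule lies in $\{p_{i,0},p_{i,1}\}\subseteq W_{i-1}$. This completes the induction.

There are $2n+2$ blocks with at most seven variables each, so only $O(n)$ rules can occur. The bound follows from Lemma 5. ∎

**Theorem 5.** *On $\Psi_n$, every run of Algorithm 2 takes $O(n)$ iterations and yields a refuter with $O(n^2)$ wires. Every derivation of $\bot$ whose arbiters have dependency sets of size at most $j$ uses at least $2^{n-j}$ arbiters. In particular, BASIC and CEGIS create at least $2^n$ arbiters, and CEGIS takes at least $2^n$ iterations.*

*Proof.* The upper bounds follow from Lemma 8 and Theorem 1, since all learned rules have bounded length. The annotation of an arbiter of $x$ or $y$ with at most $j$ dependencies is consistent with at most $2^j$ assignments of $X$. Lemma 7 gives the bound on arbiters. Finally, the arbiters of $x$ and $y$ created in one iteration of CEGIS are consistent with only one assignment of $X$. ∎

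These formulas are also hard for IR-calc. Setting all annotated copies of $z$ to 0 satisfies all instances of (3), and restricts an IR-calc refutation of $\Psi_n$ to one of $K_n$. Such refutations have exponential size [8]. (The version of $K_n$ in [8] has one more variable and derives $L_1$ in one resolution step.)

Partial arbiters also help on true formulas. Let $\Theta_n$ have universal variables $X\cup\{a,b\}$, existential variables $x$ and $y$ as above, and the four clauses expressing $x\oplus y=u_1$.

**Proposition 4.** *Every run of Algorithm 2 on $\Theta_n$ takes $O(1)$ iterations. CEGIS, with constant default values or without defaults, takes at least $2^{n-1}$ iterations.*

*Proof.* As in Lemma 8, all rules of Algorithm 2 lie in $\{u_1,a,x_0,x_1,x,y\}$, which gives the upper bound.

Consider a run of CEGIS, and suppose $\xi\in[X]$ is inconsistent with the annotations of all its arbiters. Then $\xi$ satisfies all arbiter clauses. By induction, it also satisfies all forcing clauses. Indeed, if a literal $\ell$ were forced by an assignment $\rho$ consistent with $\xi$, then $\rho\cup\xi\cup\{\neg\ell\}$ would extend to a satisfying assignment of the matrix and all earlier clauses. So $\rho$ disagrees with $\xi$ on some $u_i$, and the corresponding literal occurs in the forcing clause.

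Under $\xi$, each of $x$ and $y$ can therefore take either value, whatever the values of $a$, $b$, and the arbiters. Neither variable is ever defined. Without defaults, the final validity check has a counterexample extending $\xi$. With defaults $c_x,c_y$, it has one if $\xi(u_1)\neq c_x\oplus c_y$. Hence at least $2^{n-1}$ assignments of $X$ must receive arbiters, and each iteration serves at most one. ∎

### 4.4 Limits

One might hope to remove $d$ from Theorem 2, or to obtain a matching guarantee for true formulas. Both are unlikely.

**Proposition 5.** *The polynomial hierarchy collapses if a zero-error decision procedure for DQBF with a SAT oracle has either of the following properties.*

1. *On false formulas, its expected time is polynomial in $|\Phi|$ and $r(\Phi)$.*
2. *On true formulas supplied with arbiters and definitions satisfying (1), its expected time is polynomial in $d$ and the circuit size of a smallest model.*

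*Proof.* A false QBF $\forall U\exists E.\varphi$ has a constant refuter, namely an assignment of $U$ under which $\varphi$ is unsatisfiable. Falsity of such formulas is $\Sigma_2^p$-complete.

For the second property, consider the $\Sigma_2^p$-complete problem of deciding $\exists Y\forall U.\chi$ for a circuit $\chi$. Encode the gates of $\chi$ by existential variables depending on $U$. With $A=Y$, the subcircuits of $\chi$ are definitions of polynomial size. If the formula is true, it has a model of polynomial size.

In either case, stop the procedure after three times the polynomial bound on its expected time, and reject if it has not finished. By Markov's inequality, $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The latter class is closed under complement and contained in $\Sigma_2^p/\mathrm{poly}$. By Yap's theorem [26], $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$ implies that the hierarchy collapses. ∎

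## 5 Related Work

The use of definitions, arbiters, and forcing clauses comes from [24], which also suggests arbiters for partial assignments. Pedant 2 [23] lets existential variables depend on other existential variables and learns default functions by decision trees. Lemma 7 does not restrict the form of learned constraints or the choice of candidates, so these changes alone do not avoid the need for many complete arbiters. Breitenbrunner [11] studies the certification of false answers in the expansion-based setting. Proposition 2 shows that any translation of CEGIS runs into explicit ∀Exp+Res refutations has exponential overhead in the worst case.

Variables with partial annotations occur in IR-calc [6,8] and in the solver iDQ [17]. New variables conditioned on universal literals occur in the strong fork extension rule of Tentrup and Rabe [25] and in the independent extension rule of Chew and Peitl [14]. Our arbiter clauses have the form of independent extension clauses. Chew and Peitl also give a checker for a variant of DQRAT that is equivalent to their calculus [15]. Unlike proofs in these systems, refuters need a SAT call to be checked. In return they can be executed on a candidate, which Theorems 2 and 3 rely on. We claim no separation from these stronger systems or from solvers based on quantifier elimination.

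Theorem 1 is modeled on strategy extraction for QBF [4]. Treating entailment as a single step follows work on proof systems with NP oracles [9], an approach recently used to analyze CAQE [10]. The construction of candidates in Algorithm 2 is related to ordered resolution [2] and incremental determinization [22]. The set $M$ in Lemma 7 uses the non-signaling correlation of Popescu and Rohrlich [21].

Halving with an NP oracle goes back to Bshouty et al. [12]. Cai [13] used it to prove $\mathrm{S}_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$, and Fortnow et al. [16] applied related methods to succinct games. Once refuters are available, Theorem 3 is an application of Cai's argument. What is new here is that solver runs yield small refuters, and that definitions turn the outcome of the sampling loop into a certificate against all candidates. For functional synthesis, Juba and Meel [19] obtain NP-oracle algorithms when the functions are unique or have a small image. Lemma 3 requires neither property of the counterexample circuit.

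## 6 Conclusion

We have shown that DQBF solving by definition extraction can certify both answers with polynomial overhead. Once definitions have been found, false formulas can be refuted with a SAT oracle in expected time polynomial in the output of the definition phase and the size of a smallest refuter. Arbiters for partial assignments give a complete procedure that, on explicit families, is exponentially faster for every sequence of counterexamples. Interleaving the two algorithms gives a single procedure with both advantages.

These results are theoretical, and we have not implemented the algorithms. The circuit synthesis calls of Algorithm 1 may be hard for current SAT solvers, so restricted circuit classes are worth exploring. It also remains open whether partial arbiters can be used within the sampling loop to weaken its dependence on the first phase.
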